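# Recommendations at Checkout When Lost Customers Are Not Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recommendation-at-checkout problem of Chen, Ma, Simchi-Levi, and Xin, a customer can be shown add-ons only if her primary item is in stock. Their $(1/4-\varepsilon)$-competitive algorithm simulates all past arrivals, including customers who met a stockout and never reached checkout. We ask what can be guaranteed when those customers are not observed. We prove that no algorithm can then exceed $1/4$, even on instances where observing them would allow $0.316$. We attain exactly $1/4$, without simulation, when one add-on is displayed at a time, and more generally when add-ons are purchased independently and displayed under a matroid constraint. Inventories, discounts, and purchase probabilities may be arbitrary. For general substitutable choice functions we place the optimal ratio between $1/(3\sqrt3)\approx0.192$ and $1/4$.

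**Keywords:** revenue management • online algorithms • competitive ratio • censored demand

## 1. Introduction

Many online retailers recommend add-ons once a customer has placed a product in her cart. These recommendations draw on the same inventory that brings customers to the store. A unit sold as an add-on today may be the unit that someone comes looking for tomorrow. In that case the retailer loses the later customer, along with everything it could have recommended to her.

Such a loss often leaves no record. A customer who reads "sold out" on a search page does not open a cart, so the checkout system never hears of her. The system's own recommendations therefore determine which part of the demand it gets to see. This paper studies how well it can perform with that partial view.

### 1.1. Model and Main Tension

We use the model of Chen et al. [4]. A firm sells $n$ items without replenishment. Each customer requests a *primary item*, which determines her known choice probabilities over add-ons. If that item is in stock, she buys it and may be shown an assortment of add-ons. Otherwise she is *lost*.

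We make one change: the algorithm does not observe lost customers. We call such an algorithm *censored*.

It may seem that lost customers carry no useful information. They consume no inventory, the choice probabilities are already known, and adversarial arrivals cannot be forecast. However, a randomized algorithm must keep each item in stock on a good fraction of its sample paths, and a customer who is lost on one path is served on others. Without seeing her, the algorithm cannot tell what it has already sold on those other paths.

### 1.2. Performance Metric and Main Results

As in [4], we measure the worst-case ratio of expected revenue to a linear programming (LP) benchmark that knows the arrival sequence.

1. **No censored algorithm has a competitive ratio above $1/4$** (Theorem 2). This holds with one add-on slot, unit inventories, deterministic purchases, and no discounts. On such instances, an algorithm that observes lost customers achieves $(1-1/e)/2>0.316$ (Proposition 1).
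2. **A censored algorithm achieves $1/4$ on matroid instances** (Theorem 1). In these instances the displayed add-ons are bought independently and the feasible assortments form a matroid. They include every instance with one add-on slot, so the optimal ratio for both classes is exactly $1/4$.
3. **For general substitutable choice functions, a censored algorithm achieves $1/(3\sqrt3)-\varepsilon$** (Theorem 3). With different parameters it exceeds $1/4$ when customers buy at most one add-on and either every inventory is at least 13 or every add-on purchase probability is at most $0.08$.

We do not determine the optimal ratio for general choice functions.

### 1.3. Directly Related Existing Results

Chen et al. [4] prove a guarantee of $1/4-\varepsilon$ and an upper bound of $0.43$. We know of no published improvement and of no treatment of the censored problem. Their algorithm enforces a *protection level in expectation*: averaged over all sample paths, at most half of each item is sold as an add-on. Computing that average requires the full arrival history. Section 2.3 shows that running the rule on the observed history gives a competitive ratio of zero.

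An alternative is to fix protection levels in advance, as Ball and Queyranne [3] do for one item, and otherwise to recommend greedily. This requires no information about lost customers. Chen et al. [4, Section 1.3] suggest that it cannot reach $1/4$ even if the levels are drawn with coordinated randomness. We confirm this: its ratio is below $0.2$ (Proposition 2).

### 1.4. New Algorithmic Techniques

Our algorithms impose protection along the realized sample path. In the main algorithm, each item has an add-on *allowance* equal to half its inventory. Whole units of allowance are spent by sales. A remaining half unit is spent by *chances* of a sale, and it shrinks even when the customer declines. This keeps the probability of selling that unit at most $1/2$, whatever happened on other paths.

The algorithm also withholds recommendations from some customers, so that the set receiving them is decided by independent fair coins.

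### 1.5. New Analytical Bounds and Comparison with Literature

The main obstacle is correlation. The paths on which item $i$ survives may be the paths on which its best add-ons have been used up. We show that conditioning on the coin of item $i$ raises the earlier add-on revenue from all other items by at most half the price of $i$. Primary sales of $i$ then pay for this loss.

The upper bound has a different difficulty. The algorithm knows the catalog in advance, so it could protect each item exactly when it releases that item's add-on. Our catalog gives each item many candidate add-ons and reveals the relevant one too late.

**Table 1.** Bounds on the optimal competitive ratio.

| Instances | Lost customers | Lower bound | Upper bound | Reference |
|---|---|---|---|---|
| General | Observed | $1/4-\varepsilon$ | $0.43$ | [4] |
| One slot, unit inventories, deterministic | Observed | $0.316$ | | Proposition 1 |
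| One slot, unit inventories, deterministic | Not observed | $1/4$ | $1/4$ | Theorems 1, 2 |
| Matroid | Not observed | $1/4$ | $1/4$ | Theorems 1, 2 |
| General | Not observed | $1/(3\sqrt3)-\varepsilon$ | $1/4$ | Theorems 2, 3 |

### 1.6. Other Related Work

Unobserved demand is usually studied as an obstacle to estimation [8, 10, 14]. In our problem there is nothing to estimate.

The one-slot problem contains online matching with stochastic rewards; see Udwani [15] for recent progress. Our analysis borrows the representation of purchases by hidden random thresholds from Mehta and Panigrahi [11]. Comparing two runs that differ in one resource is a standard device in online matching [5, 7, 9]. The dual solution in Section 4.1 is modeled on that of [4]. Section 5 adapts penalty-function balancing [6, 12], and Proposition 1 combines ideas from [1] and [2].

### 1.7. Outline of the Paper

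Section 2 gives the model and the main statements. Sections 3 and 4 present and analyze the $1/4$-competitive algorithm. Section 5 treats general choice functions, and Section 6 concludes. Appendix A proves the results of Section 2.4.

## 2. Model Specification

Write $[m]=\{1,\dots,m\}$. Item $j\in[n]$ has starting inventory $b_j\ge1$. It earns $r_j$ as a primary item and $r_j^{\mathrm{disc}}$ as an add-on, where $r_j\ge r_j^{\mathrm{disc}}\ge0$. A customer of *type* $i$ has primary item $i$.

### 2.1. Choice Functions for Add-ons

Type $i$ may be shown any assortment in a family $\mathcal A_i$ of subsets of $[n]\setminus\{i\}$. When shown $A$, she buys $j$ with probability $q_{ij}(A)$, which is zero for $j\notin A$. We keep the three assumptions of [4]:

- $\mathcal A_i$ is nonempty and downward closed.
- *Substitutability:* $q_{ij}(A)\ge q_{ij}(A')$ whenever $j\in A\subseteq A'\in\mathcal A_i$.
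- An oracle maximizes $\sum_{j\in A}w_jq_{ij}(A)$ over $\mathcal A_i$ for any weights $w\ge0$.

Unless stated otherwise, a customer may buy several distinct add-ons, as in [4, Appendix B].

**Definition 1.** An instance is a *matroid instance* if each $\mathcal A_i$ is the family of independent sets of a matroid, and type $i$ buys each displayed add-on $j$ independently with a fixed probability $p_{ij}$. It has *one slot* if every feasible assortment has size at most one. It is *simple* if it has one slot, unit inventories, no discounts, and all $p_{ij}\in\{0,1\}$.

Every one-slot instance is a matroid instance, including those in the experiments of [4]. Matroids also express constraints such as "at most eight add-ons, and at most one per category."

### 2.2. Problem Definition and Main Result

Customers of types $i_1,\dots,i_T$ arrive in order. The sequence is fixed in advance and unknown to the algorithm. Customer $t$ is *served*, and buys one unit of $i_t$, whenever that item is in stock. Otherwise she is lost. Let $a_i$ be the number of customers of type $i$.

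The benchmark $\mathsf{OPT}$ of [4] is the value of

$$
\begin{aligned}
\max_{y\ge0}\quad&\sum_t\sum_{A\in\mathcal A_{i_t}}\Big(r_{i_t}+\sum_{j\in A}r_j^{\mathrm{disc}}q_{i_tj}(A)\Big)y^t(A)\\
\text{s.t.}\quad&\sum_t\sum_{A\in\mathcal A_{i_t}}\big(\mathbf 1(i_t=j)+q_{i_tj}(A)\big)y^t(A)\le b_j,&&j\in[n],\\
&\sum_{A\in\mathcal A_{i_t}}y^t(A)\le1,&&t\in[T].
\end{aligned}\tag{1}
$$

It bounds the expected revenue of every algorithm, even a clairvoyant one that knows the sequence [4, Lemma 1]. The competitive ratio is the infimum of $\mathsf{ALG}/\mathsf{OPT}$ over instances and sequences, where $\mathsf{ALG}$ is the algorithm's expected revenue.

**Definition 2.** A *censored* algorithm knows the instance and observes the types and purchases of served customers, in order. It receives no signal when a customer is lost.

**Theorem 1.** *On matroid instances, Procedure 1 is a censored algorithm with competitive ratio at least $1/4$. For each customer it uses at most one sort and $n$ feasibility tests.*

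### 2.3. A Motivating Example

**Example 1.** Consider a simple instance with five items priced $1,1,1,1,M$, where $M$ is large. Type 1 buys item 2 or item 3, whichever is shown. Types 2 and 3 buy item 4 if shown, and type 4 buys item 5 if shown. The sequence is $(1,2,3,4)$, so $\mathsf{OPT}\ge M$.

Ignoring sampling error, the rule of [4] sells item 2 to the first customer with probability $1/2$ and sells item 3 otherwise. Exactly one of the next two customers is then served. With the full history, the rule spends the entire allowance of item 4 on type 2 and offers nothing to type 3. Item 4 survives with probability $1/2$.

With only the observed history, the rule sees either $(1,2)$ or $(1,3)$. In both cases it calculates that offering item 4 brings expected sales to exactly $1/2$, and so it makes the offer. Item 4 never survives, and the revenue is 4.

The remedy is to offer item 4 with probability $1/2$ *given the path at hand*. The primary item is itself available only half the time, which suggests that $1/4$ is a barrier.

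### 2.4. Upper Bounds on the Competitive Ratio

**Theorem 2.** *No censored algorithm has a competitive ratio above $1/4$ on simple instances. This remains true if $\mathsf{OPT}$ is replaced by the revenue of the best clairvoyant algorithm.*

The barrier is caused by the missing observations.

**Proposition 1.** *On simple instances, an algorithm that observes lost customers can achieve a competitive ratio of $(1-1/e)/2$.*

A *fixed-protection algorithm* first draws an add-on quota for each item, from any joint distribution that may depend on the instance. It then shows each served customer a revenue-maximizing assortment of in-stock items whose quotas are not exhausted.

**Proposition 2.** *On one-slot instances with unit inventories, every fixed-protection algorithm has competitive ratio at most $\max_{\alpha\in[0,1]}(1-\alpha)(1-e^{-\alpha})<0.2$.*

This expression appears in [4, Equation (6)] for uncoordinated protection levels.

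## 3. Algorithm

Sections 3 and 4 concern matroid instances. Let $m_j=\lfloor b_j/2\rfloor$. The algorithm holds $m_j$ units of item $j$ for primary customers and releases $m_j$ units for add-on sales. If $b_j$ is odd, one *middle unit* remains.

The allowance $K_j$ starts at $b_j/2$. An add-on sale made while $0<K_j<1$ is a sale of the middle unit. Only customers declared *active* receive recommendations.

**Procedure 1** (run for each served customer, of type $i$)

1. Decide whether she is active.
   - If she is among the first $m_i$ served customers of type $i$, she is active.
   - If she is number $m_i+1$, and item $i$ has a middle unit that has not been sold as an add-on, she is active with probability $1-(K_i-\lfloor K_i\rfloor)$.
   - In all other cases she is inactive.
2. If she is number $m_i+1$, set $K_i\leftarrow0$. If she is inactive, show nothing and stop.
3. Set $A\leftarrow\emptyset$. Scan the items with $p_{ij}>0$ in decreasing order of $w_{ij}=r_j^{\mathrm{disc}}p_{ij}$, breaking ties by index. Item $j$ is *reached* if $A\cup\{j\}\in\mathcal A_i$ at its turn. In that case let $z_j=\min\{p_{ij},K_j\}$, and add $j$ to $A$ with probability $z_j/p_{ij}$.
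4. Show $A$. Then update every reached item $j$, whether or not it was displayed:
   - If $K_j\ge1$, decrease $K_j$ by one if $j$ was bought.
   - If $K_j<1$, set $K_j\leftarrow0$ if $j$ was bought, and $K_j\leftarrow(K_j-z_j)/(1-z_j)$ otherwise.

Call item $j$ *heavy* if $a_j>m_j$ and *light* otherwise. The $(m_j+1)$th arriving customer of a heavy type $j$ is *pivotal*, and $\tau_j$ denotes her arrival time. For light items put $\tau_j=\infty$.

**Lemma 1.** *Procedure 1 displays only items that are in stock. The first $m_j$ customers of type $j$ are served, and so is the pivotal customer if item $j$ has a middle unit not sold as an add-on. On every sample path, $K_j=0$ after time $\tau_j$.*

**Proof.** Before $\tau_j$, at most $m_j$ units of $j$ are sold as primary items. Apart from the middle unit, at most $m_j$ units are sold as add-ons, and fewer than $m_j$ have been sold while $K_j\ge1$. These counts give the claims about service, and about displays before $\tau_j$.

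If the pivotal customer is served, step 2 sets $K_j=0$. If she is lost, then $b_j-m_j$ units have been sold as add-ons, so $K_j=0$ already. In both cases $j$ is never displayed again. □

## 4. Analysis

The proof of Theorem 1 has four steps.

1. We bound $\mathsf{OPT}$ by a dual solution (Lemma 2).
2. We represent the randomness so that independent coins determine the active customers (Lemma 3).
3. We bound the influence of one coin on the sales of other items (Lemma 4).
4. We bound the revenue from one active customer and sum over customers (Lemmas 5 and 6).

Let $P_j^t$ indicate that customer $t$ buys $j$ as an add-on. Put $D_j^t=\sum_{t'\le t}P_j^{t'}$ and $d_j=\mathbb E[D_j^T]$, and let $K_j^t$ be the allowance at the end of period $t$.

Write $\mathsf{ALG}=\Pi+\Gamma$, where $\Pi$ is the expected primary revenue and $\Gamma=\sum_jr_j^{\mathrm{disc}}d_j$ is the expected add-on revenue. Finally, define

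$$
\nu_i=\begin{cases}a_i&i\text{ light},\\ b_i/2&i\text{ heavy},\end{cases}
\qquad
v_i=\max_{\substack{S\in\mathcal A_i\\ \text{all }j\in S\text{ light}}}\ \sum_{j\in S}w_{ij}\Big(1-\frac{2d_j}{b_j}\Big)\ \ge0 .
$$

### 4.1. Bounding OPT via Duality

**Lemma 2.** $\mathsf{OPT}\le2\Gamma+2\sum_i\nu_i(r_i+v_i)$.

**Proof.** The dual of (1) minimizes $\sum_jb_j\theta_j+\sum_t\lambda^t$ over $\theta,\lambda\ge0$, subject to

$$
\theta_{i_t}+\lambda^t\ge r_{i_t}+\sum_{j\in A}p_{i_tj}(r_j^{\mathrm{disc}}-\theta_j)\qquad\text{for all }t\text{ and }A\in\mathcal A_{i_t}.
$$

For light $j$, set $\theta_j=2r_j^{\mathrm{disc}}d_j/b_j$, and set $\lambda^t=r_j+v_j$ for customers of type $j$. For heavy $j$, set $\theta_j=r_j+v_j$, and set $\lambda^t=0$ for customers of type $j$.

The left side of each constraint is at least $r_{i_t}+v_{i_t}$. In the sum on the right, heavy items contribute at most zero and light items contribute at most $v_{i_t}$ in total. The solution is therefore feasible. Its value is at most

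$$
2\Gamma+\sum_{i\text{ light}}a_i(r_i+v_i)+\sum_{i\text{ heavy}}b_i(r_i+v_i),
$$

and weak duality gives the claim. □

### 4.2. The Influence of One Coin

Let $\xi_j$ and $U_j^t$ be independent and uniform on $(0,1)$. We use them to generate both the displays and the purchases. Suppose item $j$ is reached at time $t$, and write $p=p_{i_tj}$ and $z=\min\{p,K_j\}$.

- If $K_j=0$, nothing happens.
- If $K_j\ge1$, the item is displayed, and it is bought if $U_j^t\le p$.
- If $0<K_j<1$, put
$$s=\frac1{2(1-K_j)},\qquad \hat s=s(1-z)=\max\{s(1-p),\tfrac12\}.$$
If $\xi_j>\hat s$, the item is displayed and bought. Otherwise it is not bought, and it is displayed if $U_j^t\le\frac{z(1-p)}{p(1-z)}$.

The pivotal customer of type $j$ is declared active exactly when $b_j$ is odd and the event $E_j=\{\xi_j\le1/2\}$ occurs.

**Lemma 3.** *This construction has the same law as Procedure 1. In particular, the expected number of active customers of type $i$ is $\nu_i$. If $A^t$ is the assortment shown at time $t$, then*

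$$
\mathbb E[D_j^t]=\mathbb E\Big[\sum_{t'\le t}p_{i_{t'}j}\mathbf 1(j\in A^{t'})\Big]\ \text{ for all }t,
\qquad
\mathbb E[K_j^t+D_j^t]=\frac{b_j}2\ \text{ for }t<\tau_j. \tag{2}
$$

*Both identities also hold conditionally on $\xi_i$, for any $i\ne j$.*

**Proof.** For odd $b_j$, put $s=1$ while $K_j\ge1$. This agrees with the formula for $s$ at $K_j=1/2$. The no-purchase update in step 4 changes $s$ to $\hat s$.

By induction, as long as the middle unit is unsold and the pivotal customer has not been processed, $\xi_j$ is uniform on $(0,s)$ given the past outcomes and all variables of other items. A reached item with $0<K_j<1$ is therefore bought with probability $1-\hat s/s=z$. It is displayed with probability $z+z(1-p)/p=z/p$. These are the probabilities in Procedure 1, and the draws for different items are independent.

If the middle unit is unsold at $\tau_j$, then $E_j$ has conditional probability $1/(2s)=1-(K_j-\lfloor K_j\rfloor)$. If it has been sold, then $\xi_j>1/2$. This matches step 1.

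The first identity in (2) holds because, in every period, the purchase probability is $p$ times the display probability. The second holds because step 4 reduces $K_j$ by $z$ in expectation. Both calculations were conditional on the variables of all other items. □

**Lemma 4 (Influence Bound).** *Let $i$ be heavy with $b_i$ odd, and let $t=\tau_i$. There are numbers $\Delta_{ij}\ge0$, for $j\ne i$, such that*

$$
\mathbb E[D_j^{t-1}\mid E_i]\le\mathbb E[D_j^{t-1}]+\frac{\Delta_{ij}}2
\qquad\text{and}\qquad
\sum_{j\ne i}r_j^{\mathrm{disc}}\Delta_{ij}\le r_i^{\mathrm{disc}} .
$$

**Proof.** Over periods $1,\dots,t-1$, define a *reference run* using the same random variables and one changed rule. Whenever item $i$ is reached with $0<K_i<1$, it is displayed and not bought. We mark quantities of this run with a star.

The reference run does not depend on $\xi_i$. It has the same active customers as the true run. The proof of (2) applies to it for every $j\ne i$.

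*Step 1: one item.* Fix all random variables and a period, and consider an item that is reached under the true rule. We claim that its display indicator and its new allowance are both nondecreasing in its current allowance. Compare two possible allowances $K<K'$.

If $K'\ge1$, then the item is displayed at $K'$, and its new allowance is at least $K'-1\ge K$. The case $K=0$ is immediate.

Suppose that $0<K<K'<1$. The new value of $s$ is $\hat s$ if $\xi_j\le\hat s$ and $1/2$ otherwise, which is nondecreasing in $s$. If $p\le K'$, the item is certainly displayed at $K'$. If $p>K'$, then $\hat s=1/2$ at both allowances, and the threshold for $U_j^t$ is nondecreasing in $z$. This proves the claim.

For item $i$, the reference rule gives a display indicator and a new allowance at least as large as the true rule does.

*Step 2: all items.* We show by induction over periods that $K_j\le K_j^*$ for all $j$. Step 2 of Procedure 1 acts at the same times in both runs, so it preserves these inequalities.

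For an active customer, let $B$ and $B^*$ be the sets of items that would be displayed if reached. Step 1 gives $B\subseteq B^*$. The scan is the matroid greedy algorithm on $B$, and an item is reached exactly when the earlier members of $B$ do not span it. Hence every item reached in the reference run is also reached in the true run.

If an item is reached in both runs, step 1 preserves its inequality. Otherwise its reference allowance is unchanged, and its true allowance cannot increase. This completes the induction.

For $j\ne i$ and before $\tau_j$, the add-on sales in either run equal

$$
m_j-\lfloor K_j\rfloor+\mathbf 1(b_j\text{ odd},\ K_j=0,\ \xi_j>1/2),
$$

evaluated at that run's allowance. This expression is nonincreasing in $K_j$, and add-on sales stop at $\tau_j$. Therefore, on every sample path,

$$
D_j^{t-1}\ge D_j^{*,t-1}\qquad(j\ne i). \tag{3}
$$

Define $\Delta_{ij}=\mathbb E[D_j^{t-1}\mid E_i]-\mathbb E[D_j^{*,t-1}]$. It is nonnegative by (3). Applying (3) on the complement of $E_i$ gives

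$$
\mathbb E[D_j^{t-1}]\ge\tfrac12\mathbb E[D_j^{t-1}\mid E_i]+\tfrac12\mathbb E[D_j^{*,t-1}],
$$

which is the first inequality of the lemma.

*Step 3: the displaced revenue.* Greedy selects a maximum-weight feasible subset of $B$, and $B\subseteq B^*$. Therefore

$$
\sum_{t'<t}\ \sum_{j\in A^{t'}}w_{i_{t'}j}\le\sum_{t'<t}\ \sum_{j\in A^{*,t'}}w_{i_{t'}j}. \tag{4}
$$

On $E_i$, the middle unit of $i$ is never bought. The two runs then agree until the true run first reaches $i$ with $0<K_i<1$ and does not display it. That can happen only when $z=K_i$, after which $K_i=0$ in both runs.

Thus, on $E_i$, the terms with $j=i$ on the right of (4) exceed those on the left by at most $r_i^{\mathrm{disc}}$. Take expectations in (4) given $E_i$, and apply the first identity in (2) to each $j\ne i$. This gives the second inequality. □

### 4.3. Bounding the Algorithm's Revenue

Let $\Gamma^t=\sum_jr_j^{\mathrm{disc}}P_j^t$ be the add-on revenue in period $t$.

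**Lemma 5.** *Condition on the history before period $t$ and on customer $t$, of type $i$, being active. For every $S\in\mathcal A_i$,*

$$
\mathbb E\Big[\Gamma^t+\sum_{j\in S}\frac{w_{ij}}{b_j}P_j^t\Big]\ge\sum_{j\in S}\frac{2w_{ij}}{b_j}K_j^{t-1}.
$$

**Proof.** We may assume that $p_{ij}>0$ for all $j\in S$. Let $S'$ consist of the members of $S$ that are not reached. Greedy applied to $A^t\cup S'$ returns $A^t$, and the set $(S\cap A^t)\cup S'$ is feasible. Hence

$$
\sum_{j\in A^t}w_{ij}\ge\sum_{j\in S\cap A^t}w_{ij}+\sum_{j\in S'}w_{ij}.
$$

The left side has expectation $\mathbb E[\Gamma^t]$. A reached item is displayed with probability $z_j/p_{ij}$ and bought with probability $z_j$. So the left side of the lemma is at least

$$
\sum_{j\in S}\Big(\Pr[j\in S']\,w_{ij}+\Pr[j\notin S']\,r_j^{\mathrm{disc}}z_j\big(1+p_{ij}/b_j\big)\Big).
$$

It suffices to show that both $w_{ij}$ and $r_j^{\mathrm{disc}}z_j(1+p_{ij}/b_j)$ are at least $2w_{ij}K_j^{t-1}/b_j$. The bound $K_j^{t-1}\le b_j/2$ handles the first quantity, and also the second when $z_j=p_{ij}$. When $z_j=K_j^{t-1}$, use $1+p_{ij}/b_j\ge2p_{ij}/b_j$. □

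**Lemma 6.** $\Pi\ge\sum_i\nu_ir_i$ *and* $\Gamma\ge\sum_i\nu_iv_i-\frac12\sum_{i\text{ heavy}}r_i$.

**Proof.** Active customers are served, so Lemma 3 gives the first inequality.

For the second, fix a type $i$ and a set $S$ attaining $v_i$. Its members are light, so (2) applies to them at all times. If $t$ is one of the first $m_i$ customers of type $i$, then Lemma 5 and (2) give

$$
\mathbb E[\Gamma^t]\ge\sum_{j\in S}\frac{w_{ij}}{b_j}\Big(b_j-2\mathbb E[D_j^{t-1}]-\mathbb E[P_j^t]\Big)\ge v_i .
$$

Now let $t$ be the pivotal customer, with $b_i$ odd. She is active exactly on $E_i$, which has probability $1/2$. Lemma 5, identity (2) given $E_i$, and Lemma 4 yield

$$
\begin{aligned}
\mathbb E[\Gamma^t]&\ge\sum_{j\in S}\frac{w_{ij}}{b_j}\Big(\frac{b_j}2-\mathbb E[D_j^{t-1}\mid E_i]-\mathbb E[P_j^t]\Big)\\
&\ge\sum_{j\in S}\frac{w_{ij}}{b_j}\Big(\frac{b_j}2-d_j-\frac{\Delta_{ij}}2\Big)\ \ge\ \frac{v_i}2-\frac{r_i}2 .
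\end{aligned}
$$

The last step uses $w_{ij}/b_j\le r_j^{\mathrm{disc}}$. Summing over customers proves the lemma. □

### 4.4. Proof of Theorem 1

Procedure 1 uses only served customers, and it is feasible by Lemma 1. Every heavy item has $\nu_i\ge1/2$, so Lemma 6 gives $\sum_i\nu_iv_i\le\Gamma+\Pi$. By Lemma 2,

$$
\mathsf{OPT}\le2\Gamma+2\Pi+2(\Gamma+\Pi)=4\,\mathsf{ALG}.\qquad\square
$$

## 5. General Choice Functions

With general assortments, exhausting one item can cause another to be displayed less often, so the proof of Lemma 4 fails. This section gives a censored algorithm whose analysis does not need that lemma. Let

$$
\delta=\max_{i,j,A}\ q_{ij}(A)/b_j\ \le1
$$

be the largest expected share of an item's inventory that one customer buys as an add-on.

**Theorem 3.** *Fix $\varepsilon>0$. Under the assumptions of Section 2.1, Procedure 2 uses $\lceil4/\varepsilon\rceil$ oracle calls per served customer and has the following guarantees.*

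*(a) With parameters $(u,\pi)=(1/\sqrt3,1)$, its competitive ratio is at least $1/(3\sqrt3)-\varepsilon$.*

*(b) If customers buy at most one add-on, then with $(u,\pi)=(1/2,1/2)$ its competitive ratio is at least $\frac7{24}\big(1-\frac{\sqrt\delta}2\big)-\varepsilon$.*

The bound in (b) exceeds $1/4$ when $\delta<4/49$ and $\varepsilon$ is small.

Define $\varphi(s)=0$ for $s<u$, and

$$
\varphi(s)=\frac{1-(u/s)^{1+1/\pi}}{1+\pi}\qquad(u\le s\le1).
$$

For both parameter choices, $\varphi$ is nondecreasing and 4-Lipschitz. Differentiation gives

$$
\varphi(s)+\pi\,(s\varphi(s))'=1\qquad\text{on }[u,1]. \tag{5}
$$

Also, $\varphi(1)=1/3$ in case (a) and $\varphi(1)=7/12$ in case (b).

Every unit $e$ of inventory carries a score $s_e$, initially 1. Let $M=\lceil4/\varepsilon\rceil$.

**Procedure 2** (run for each served customer, of type $i$)

1. Remove any unit of $i$ from stock. Set $\sigma_e\leftarrow s_e$ for all units.
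2. For $k=1,\dots,M$:
   - For each in-stock item $j$, let $e_k(j)$ be an in-stock unit with the largest $\sigma$, and set $w_j^k=r_j^{\mathrm{disc}}\varphi(\sigma_{e_k(j)}-1/M)$. Set $w_j^k=0$ for other items.
   - Let $A_k$ be the oracle's assortment for $w^k$, with zero-weight items removed. It remains optimal by substitutability.
   - For each $j\in A_k$, decrease $\sigma_{e_k(j)}$ by $s_{e_k(j)}\,q_{ij}(A_k)/M$.
3. Show $A_k$ for a uniformly random $k$. A purchase of $j$ removes unit $e_k(j)$.
4. Set $s_e\leftarrow\sigma_e$ for all units.

Scores never fall below $u$, because a positive weight requires $\sigma_{e_k(j)}>u+1/M$. If unit $e$ is sold with probability $z$ in step 3, its score is multiplied by $1-z$.

Using final scores, define $Y_e=u\cdot\mathbf 1(e\text{ is never sold as an add-on})/s_e\in[0,1]$.

**Lemma 7.** *We have $\mathbb E[Y_e]=u$. If customers buy at most one add-on, then $\operatorname{Cov}(Y_e,Y_{e'})\le0$ for $e\ne e'$.*

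**Proof.** The process $\mathbf 1(e\text{ not yet sold as an add-on})/s_e$ is a martingale starting at 1. If customers buy at most one add-on, then two units with sale probabilities $z$ and $z'$ both survive a period with probability $1-z-z'\le(1-z)(1-z')$. The product of their processes is therefore a supermartingale. □

Fix an optimal solution of (1). Let $z_{ij}$ be its add-on sales of $j$ to type $i$, and put $Z_j=\sum_iz_{ij}\le b_j$. The solution serves a mass of at most $n_i=\min\{a_i,b_i\}$ of type $i$. Hence

$$
\mathsf{OPT}\le\sum_ir_in_i+\sum_jr_j^{\mathrm{disc}}Z_j .
$$

For $n_i>0$, the vector $(z_{ij}/n_i)_j$ is a convex combination of the vectors $(q_{ij}(A))_j$ with $A\in\mathcal A_i$. Fix a set $\mathcal U_i$ of $n_i$ units of item $i$, and define

$$
\mu_j=\sum_{i:\,n_i>0}\frac{z_{ij}}{n_i}\sum_{e\in\mathcal U_i}Y_e .
$$

Then $0\le\mu_j\le Z_j$ and $\mathbb E[\mu_j]=uZ_j$.

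**Lemma 8.**

$$
\mathsf{ALG}\ge u\big(1-\pi\varphi(1)\big)\sum_ir_in_i+\varphi(1)\sum_jr_j^{\mathrm{disc}}\,\mathbb E[\min\{\pi b_j,\mu_j\}]-\varepsilon\,\mathsf{OPT}.
$$

**Proof.** Give unit $e$ the potential $\varphi(s_e)$ while it is in stock, and zero afterward. Let $Q_j\in[0,\varphi(1)]$ be the average final potential of the $b_j$ units of $j$. Let $N_i$ be the number of served customers of type $i$. Either $N_i=a_i$, or every unit of $i$ not sold as an add-on went to a primary customer. In both cases $N_i\ge\sum_{e\in\mathcal U_i}Y_e$.

Suppose a unit's score falls from $s$ to $\sigma=s(1-z)$ in some period. Integrating (5) over $[\sigma,s]$ and dividing by $s$ gives

$$
z=\pi\big(\varphi(s)-(1-z)\varphi(\sigma)\big)+\frac1s\int_\sigma^s\varphi(x)\,dx .
$$

The first term is $\pi$ times the unit's expected drop in potential. If round $k$ uses this unit for item $j$, it accounts for an interval of length $s\,q_{ij}(A_k)/M$, on which $r_j^{\mathrm{disc}}\varphi\ge w_j^k$. So the expected add-on revenue in period $t$ is at least $\pi$ times the expected drop in potential from steps 3 and 4, weighted by discounted prices, plus

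$$
G^t=\frac1M\sum_k\sum_{j\in A_k}w_j^kq_{ij}(A_k)\ \ge0 .
$$

Potentials never increase, so $w_j^k\ge r_j^{\mathrm{disc}}(Q_j-\varepsilon)$ on every path. By the optimality of $A_k$, each served customer of type $i$ has $G^t\ge\sum_j(z_{ij}/n_i)\,r_j^{\mathrm{disc}}(Q_j-\varepsilon)$. Since $G^t\ge0$ and $N_i\ge\sum_{e\in\mathcal U_i}Y_e$, it follows that

$$
\sum_tG^t\ge\sum_jr_j^{\mathrm{disc}}\mu_j(Q_j-\varepsilon).
$$

The total drop in the potential of item $j$ is $b_j(\varphi(1)-Q_j)$. Primary sales account for at most $\varphi(1)N_j$ of it. Therefore

$$
\mathsf{ALG}\ge\mathbb E\Big[\big(1-\pi\varphi(1)\big)\sum_ir_iN_i+\sum_jr_j^{\mathrm{disc}}\big(\pi b_j(\varphi(1)-Q_j)+\mu_jQ_j\big)\Big]-\varepsilon\,\mathsf{OPT}.
$$

To finish, use $\mathbb E[N_i]\ge un_i$ and $\pi b_j(\varphi(1)-Q_j)+\mu_jQ_j\ge\varphi(1)\min\{\pi b_j,\mu_j\}$. □

**Proof of Theorem 3.** In case (a), $\min\{b_j,\mu_j\}=\mu_j$. The coefficients of $\sum_ir_in_i$ and $\sum_jr_j^{\mathrm{disc}}Z_j$ in Lemma 8 are then $2/(3\sqrt3)$ and $1/(3\sqrt3)$, as required.

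In case (b), the first coefficient is $17/48>7/24$. Lemma 7 gives

$$
\operatorname{Var}(\mu_j)\le\sum_{i:\,n_i>0}\frac{z_{ij}^2}{4n_i}\le\frac{\delta b_jZ_j}4 .
$$

Put $g=(b_j-Z_j)/2$. As in Scarf [13], the identity $x^+=(|x|+x)/2$ and the Cauchy–Schwarz inequality give

$$
\mathbb E[(\mu_j-b_j/2)^+]\le\tfrac12\Big(\sqrt{\delta b_jZ_j/4+g^2}-g\Big)\le\frac{\sqrt\delta\,Z_j}4 .
$$

The last step holds because $\delta b_jZ_j/4+g^2\le(g+\sqrt\delta Z_j/2)^2$ for $\delta\le1$. Thus $\mathbb E[\min\{b_j/2,\mu_j\}]\ge\frac{Z_j}2\big(1-\frac{\sqrt\delta}2\big)$. Multiplying by $\varphi(1)=7/12$ completes the proof. □

## 6. Conclusions and Future Directions

A record of lost customers has value even when there is nothing to learn about demand. On simple instances, it raises the optimal guarantee from $1/4$ to at least $0.316$. A firm without that record should not compute protection levels in expectation from its checkout log. On matroid instances it can secure the optimal ratio of $1/4$ by charging each item for chances of sale along the realized path.

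Three questions remain.

1. What is the optimal censored ratio for general choice functions? We know only that it lies in $[1/(3\sqrt3),1/4]$.
2. Procedure 1 withholds recommendations from inactive customers to keep its coins independent. Can this be avoided?
3. How much is recovered if a random sample of the lost customers is observed?

## Appendix A. Omitted Proofs

### A.1. The Hard Catalog

Fix an integer $h\ge2$, and let $L=h^2$. A *position* is a pair $a<b$ in $[h]$, and its *lag* is $b-a$. There are $R=h(h-1)/2$ positions. Let $C=LRh^{L+1}$.

We define the sets $I_L,\dots,I_1$ of items of *ranks* $L,\dots,1$, in that order:

$$
\Lambda_k=\prod_{\ell=k+1}^{\min\{k+h-1,L\}}I_\ell,\qquad I_k=\Lambda_k\times[C].
$$

An item of rank $k$ is thus one of $C$ *copies* of a *list* $x\in\Lambda_k$. For $k=L$ the list is empty. The item has one unit of inventory and price $h^k/|I_k|$, with no discount. Its customer can be shown any one item named in $x$, and she buys it with probability $p$. The items of rank $k$ have total price $h^k$.

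The *stages* are $\ell=h,\dots,L$. In stage $\ell$, each position of lag $d$ independently draws a uniform *template* from $\Lambda_{\ell-d}$. For a *target* $j\in I_\ell$, replace the rank-$\ell$ entry of the template by $j$. The *child* of $j$ in that position will be a copy of the resulting list. Distinct targets of a stage have no common children.

An item named in any template is a *decoy*. There are at most $LRh$ decoys, so their total price is at most 1. They form a fraction at most $h^{-L}$ of any rank.

Now take arbitrary functions $\beta_k:\Lambda_k\to[0,1]$. Let $X_k$ be one minus the mean of $\beta_k$, and let $\bar X$ be the mean of $X_1,\dots,X_L$. For a target $j\in I_\ell$ and a position $\rho$ of lag $d(\rho)$, let $f_\rho(j)$ be the mean of $\beta_{\ell-d(\rho)}$ over the lists that name $j$. Writing $\operatorname{avg}$ for a uniform average, put

$$
F_\ell(j)=\operatorname{avg}_\rho f_\rho(j),\qquad F_\ell=\operatorname{avg}_\rho\big(1-X_{\ell-d(\rho)}\big).
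$$

**Lemma A.1.** *With $\ell$ ranging over the stages,*

$$
\operatorname{avg}_\ell\operatorname{avg}_{j\in I_\ell}|F_\ell(j)-F_\ell|\le h^{-1/2}
\qquad\text{and}\qquad
\operatorname{avg}_\ell X_\ell F_\ell\le\bar X(1-\bar X)+O(1/h).
$$

**Proof.** The entries of a uniform list are independent. The centered conditional means of $\beta_k$ given single entries are therefore orthogonal projections of $\beta_k$ onto mutually orthogonal subspaces. Their variances sum to at most $\operatorname{Var}(\beta_k)\le1/4$.

Each lag accounts for at most a fraction $2/h$ of the positions, and there are at least $L/2$ stages. So the average of $\big(f_\rho(j)-1+X_{\ell-d(\rho)}\big)^2$ over $\ell$, $\rho$, and $j$ is at most $(2/h)(L/4)/(L/2)=1/h$. The Cauchy–Schwarz inequality gives the first claim.

For the second claim, read indices modulo $L$ and average over all $\ell\in[L]$. This changes the average by $O(1/h)$. Let $V_\ell=\sum_{a=1}^hX_{\ell+a}$. Then $\sum_{a<b}X_{\ell+a}X_{\ell+b}\ge(V_\ell^2-h)/2$, and the mean of $V_\ell^2$ is at least $h^2\bar X^2$. The cyclic average of $X_\ell X_{\ell-d(\rho)}$ over $\ell$ and $\rho$ is therefore at least $\bar X^2-1/(h-1)$. Subtracting it from $\bar X$ gives the claim. □

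### A.2. Proof of Theorem 2

Take $p=1$, so that the catalog is a simple instance. We construct a random arrival sequence that does not depend on the algorithm's actions.

Mark each item independently with probability $\eta=1/h$. Choose each child independently and uniformly among the marked copies of its list. If there is no marked copy, the position is void and produces no customer.

The stages run in increasing order. Within a stage, each target $j$ receives one block of arrivals:

- If $j$ is unmarked, one uniformly random position is chosen, and a customer requests the child in that position.
- If $j$ is marked, customers request the children in all $R$ positions, in uniformly random order.

Fix a censored algorithm with ratio $c\le1$ against the clairvoyant. Fix a stage $\ell$, and end the sequence after that stage.

*The clairvoyant.* It offers nothing before stage $\ell$, and then offers each target to the first customer in its block. A child of a target that is not a decoy has never been requested in an earlier stage. A position is void with probability $(1-\eta)^C$. The clairvoyant's expected revenue is therefore at least $h^\ell(1-O(1/h))$.

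*The algorithm.* Items of rank below $\ell$ have total price at most $2h^{\ell-1}$, and decoys have total price at most 1. Any other item can be sold only as a target of stage $\ell$, within its own block. Let $S_j$ indicate that $j$ is sold in its block, and let $\chi_j$ indicate that $j$ is marked. Since $\mathbb E[\chi_j]=1/h$,

$$
c\le\operatorname{avg}_{j\in I_\ell}\mathbb E[(1-\chi_j)S_j]+O(1/h). \tag{A.1}
$$

*The effect of censoring.* Condition on the algorithm's random seed, the history before the block of $j$, and the children of $j$. The mark $\chi_j$ is independent of all this. Let $W_j$ be the fraction of positions whose child is in stock when the block begins.

If $j$ is unmarked, the algorithm sees a customer with probability $W_j$, and her position is then uniform among those in stock. If $j$ is marked and $W_j>0$, the first customer it sees has the same distribution. Any customers before her were lost, so the algorithm treats her identically in the two cases. Under the conditioning,

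$$
\Pr[S_j=1\mid\chi_j=0]\le W_j\Pr[S_j=1\mid\chi_j=1]. \tag{A.2}
$$

*Averaging.* Let $\beta_k(x)$ be the fraction of marked copies of $x$ that are in stock at the end of stage $k$. For $k<h$, use the start of the sequence. Put $\beta_k(x)=0$ if no copy is marked. Then $F_\ell$ is determined before stage $\ell$, and (A.2) gives

$$
\mathbb E[(1-\chi_j)S_j]\le\mathbb E[F_\ell\,\chi_jS_j/\eta]+\mathbb E[(W_j-F_\ell)^+]. \tag{A.3}
$$

Stock never increases. Hence $W_j$ is at most the fraction of positions whose child was in stock when the corresponding $\beta_k$ was measured. Given the history before stage $\ell$, including the marks of lower ranks, these $R$ events are independent with probabilities $f_\rho(j)$. Therefore

$$
\mathbb E[(W_j-F_\ell)^+]\le\mathbb E|F_\ell(j)-F_\ell|+\frac1{2\sqrt R}.
$$

Next, let $N(x)$ be the number of marked copies of $x\in\Lambda_\ell$. Then

$$
\operatorname{avg}_j\frac{\chi_jS_j}\eta\le\operatorname{avg}_x\big(1-\beta_\ell(x)\big)\frac{N(x)}{\eta C}\le X_\ell+\operatorname{avg}_x\Big|\frac{N(x)}{\eta C}-1\Big|.
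$$

The last term has expectation at most $(\eta C)^{-1/2}=O(1/h)$. Substituting these bounds into (A.3) and (A.1) gives

$$
c\le\mathbb E[X_\ell F_\ell]+\operatorname{avg}_j\mathbb E|F_\ell(j)-F_\ell|+O(1/h).
$$

The algorithm is online, so these quantities can be defined for all stages on one run of the full sequence. Average over $\ell$ and apply Lemma A.1 on each sample path. Since $\bar X(1-\bar X)\le1/4$, we obtain $c\le1/4+O(h^{-1/2})$. Letting $h\to\infty$ proves the bound against the clairvoyant. The bound against $\mathsf{OPT}$ follows, because $\mathsf{OPT}$ is at least the clairvoyant's revenue. □

### A.3. Proof of Proposition 1

With unit inventories, only the first customer of each type can be served. When she arrives, join her to every item that she would buy as an add-on and that nobody has requested so far. Give item $j$ weight $r_j$. This bipartite graph depends only on the sequence, and it is revealed online when lost customers are observed.

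Aggarwal et al. [1] give a randomized online algorithm for bipartite matching with weights on the offline vertices. For every fixed graph and arrival order, its expected weight is at least $(1-1/e)W^*$, where $W^*$ is the maximum weight of a matching. Run that algorithm to obtain a *plan*.

We carry out alternate matches of the plan, following the Postponed Greedy algorithm of Ashlagi et al. [2]. Suppose the plan matches the customer of type $i$ to item $j$. If item $i$ was not matched earlier, offer $j$ with probability $1/2$. If it was, offer $j$ exactly when that earlier match was not carried out. Both items are in stock whenever an offer is made.

By induction, given the plan, each match is carried out with probability $1/2$. Each first customer is thus served with probability at least $1/2$. Let $\Sigma$ be the total price of the requested items. Then $\mathsf{ALG}\ge\frac12\big(\Sigma+(1-1/e)W^*\big)$.

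In (1), the requested items earn at most $\Sigma$. Each type is served with mass at most one, so the sales of the other items form a fractional matching in our graph. Hence $\mathsf{OPT}\le\Sigma+W^*$. □

### A.4. Proof of Proposition 2

Use the catalog of Section A.1 with $p=1/R$. For each item $j$, add a unit-inventory item of price zero whose customer can be shown only $j$ and buys it with certainty.

For a stage $\ell$, consider the following sequence. First send the zero-price customers for all items of rank below $\ell$. The algorithm sells all of these items except those with quota zero, which we call protected. Then send one customer for each of the $R$ children of each target in $I_\ell$. Here each child is an independent uniform copy of its list.

With probability at least $1-R^2/C$, the children of a target are distinct, and the LP can then sell that target fully. Thus $\mathbb E[\mathsf{OPT}]\ge h^\ell(1-O(1/h))$.

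Condition on the quotas, and let $\beta_k(x)$ be the protected fraction of the copies of $x$. Put $\psi(x)=1-e^{-x}$. A target that is not a decoy is sold only if it is unprotected and the customer of some protected child would buy it. The latter event has probability

$$
1-\prod_\rho\big(1-f_\rho(j)/R\big)\le\psi(F_\ell(j))+1/R.
$$

Lower ranks and decoys are negligible, as in (A.1), and $\psi$ is 1-Lipschitz. Averaging over stages and using the first part of Lemma A.1, the competitive ratio $c$ satisfies

$$
c\le\mathbb E\big[\operatorname{avg}_\ell X_\ell\,\psi(F_\ell)\big]+O(h^{-1/2}).
$$

Let $\alpha$ maximize $(1-\alpha)\psi(\alpha)$, so that $\psi(\alpha)=(1-\alpha)\psi'(\alpha)$. By concavity, $\psi(x)\le\psi'(\alpha)(1-2\alpha+x)$. The second part of Lemma A.1 then gives

$$
\operatorname{avg}_\ell X_\ell\,\psi(F_\ell)\le\psi'(\alpha)\,\bar X(2-2\alpha-\bar X)+O(1/h)\le(1-\alpha)\psi(\alpha)+O(1/h).
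$$

Let $h\to\infty$. The maximizer solves $e^\alpha=2-\alpha$, and the maximum is $0.1993\ldots$ □
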